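\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ve}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Cumulants of Complex Matrix Field Theories with Higher Order Interactions:\\ Ultraviolet Limit and Critical Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study complex matrix field theories with propagator $1/(e_a+e_b)$ of dimension $D\ge2$ and interaction $\Tr V(s-MM^\dagger)$. The potential $V$ is fixed and behaves, with two derivatives, like $\lambda|t|^p/p$ at $\pm\infty$, where $p>1$. The number $s$ is the counterterm. Let $D_c=2p/(p-1)$. If $D<D_c$, or if $D=D_c$ and $\lambda$ is below an explicit value $\lambda_c$, then $s$ can be chosen so that the normalized field and all its cumulants converge when the cutoff is removed. The limit is non-Gaussian, its effective mass is finite, and the free energy with sources is bounded uniformly in the cutoff. If $D>D_c$, or if $D=D_c$ and $\lambda>\lambda_c$, the effective mass diverges for every choice of $s$. For $p>2$, which includes polynomial interactions of degrees $8,12,16,\dots$, one renormalization condition determines the limit. Non-polynomial potentials with $p<2$ give non-Gaussian limits in every dimension above four.
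\end{abstract}

\noindent\textbf{keywords} Random Matrix; Cumulants; Constructive Field Theory; Renormalization

\section{Introduction}

A random matrix model becomes a field theory as soon as its propagator decays with the matrix indices. The size $N$ is then an ultraviolet cutoff, and the rate of decay defines a dimension $D$. The standard examples are the scalar theories on Moyal space at the self-dual point \cite{LSZ,GW}.

The loop vertex expansion \cite{Riv07} was introduced with these theories in view. It controls quartic matrix models, including their cumulants \cite{GK}. The loop vertex representation \cite{Riv18,KRS} extends it to interactions $\Tr(MM^\dagger)^p$. In \cite{Riv23}, which is our starting point, Rivasseau applies this representation to the cumulants and to the free energy with sources, with the aim of bounds uniform in $N$. In these works the coupling is small and the propagator is a multiple of the identity, so that nothing has to be renormalized.

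For decaying propagators, the published non-perturbative constructions of stable models that we know concern the quartic interaction. On the Moyal plane, Wang proved Borel summability \cite{Wang}. Song, Weber and Wulkenhaar constructed a measure there at every positive coupling, leaving its uniqueness open \cite{SWW}. In four dimensions the beta function vanishes to all orders \cite{DGMR} and the planar sector has been solved \cite{GHW}. The planar exponent $\arcsin(\pi\lambda)/\pi$ ceases to be real beyond $\lambda=1/\pi$.

\medskip
Here we remove the cutoff for interactions of higher order, with no smallness assumption, and we find where this stops being possible. For polynomials of even degree $p\ge4$ in $MM^\dagger$, we obtain a unique non-Gaussian limit at every coupling when $D<2p/(p-1)$, in particular on the Moyal plane. In the just renormalizable dimension $D=2p/(p-1)$ we compute the critical coupling. Its formula reduces to $1/\pi$ for $p=2$.

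We use no expansion. The field is rebuilt from the spectra of the minors of $MM^\dagger$ and $M^\dagger M$. Their law is governed by one orthogonal projection, onto a span of exponentials in $L^2(e^{-V})$. The ultraviolet problem thus becomes a completeness problem for exponentials, of the kind studied for separated exponents by Fuchs and Malliavin \cite{Fuchs,Mal}. The interlacing and determinantal structures that we use are classical; see \cite{Bar,BP}. The uniqueness proof adapts the argument of de Branges's ordering theorem \cite{dB}, in the form given in \cite{ABBH}.

\section{The model}

We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $\|X\|_q=(\E|X|^q)^{1/q}$ for random variables. The indicator of $(-\infty,L)$ is $1_{<L}$, and $\langle t\rangle=(1+t^2)^{1/2}$.

We fix numbers $0<e_1\le e_2\le\cdots$ and a real function $V\in C^2(\mathbb R)$ such that
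\begin{align}
\#\{a:e_a\le r\}&\sim\kappa\, r^{D/2}&&(r\to\infty),&&D\ge2,\ \kappa>0,\label{H1}\\
V''(t)&\sim\lambda(p-1)|t|^{p-2}&&(|t|\to\infty),&&p>1,\ \lambda>0.\label{H2}
\end{align}
We put $\rho=p/(p-1)$. On Moyal space of even dimension $D$, the $e_a$ are the integers $j\ge1$ with multiplicities $\binom{j+D/2-2}{D/2-1}$, so $\kappa=1/(D/2)!$.

\begin{definition}
For $s\in\mathbb R$, $\E$ and $\PP$ refer to the probability measure proportional to $e^{-S}dM$ on complex $N\times N$ matrices, where
\[
S=\sum_{a,b\le N}(e_a+e_b)|M_{ab}|^2+\Tr V(s-MM^\dagger).
\]
\end{definition}

Any real polynomial $V$ of even degree $p$ with leading term $\lambda t^p/p$ is allowed. The interaction is then $\frac\lambda p\Tr(MM^\dagger)^p$ plus terms of lower degree, and the single number $s$ generates all the counterterms. For arbitrary $p>1$ one may take $V=\lambda\langle t\rangle^p/p$.

\begin{definition}
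The normalized field is $\Phi=M/\|M_{11}\|_2$. For a source $J$ with finitely many nonzero entries, put
\[
Z(N,s,J)=\E\, e^{\Tr(J\Phi^\dagger+\Phi J^\dagger)},\qquad
|J|_*=\sum_{a,b}(e_a+e_b)^{\frac1{2p-2}}|J_{ab}|.
\]
The cumulants are the derivatives of $\log Z$ in $J,\bar J$ at $J=0$.
\end{definition}

\begin{definition}
Put
\[
\chi(N,s)=\operatorname{Cov}\big((MM^\dagger)_{11},(M^\dagger M)_{11}\big),\qquad
\tau(N,s)=s-\E\|M\|^2 .
\]
A sequence of counterterms $(s_N)$ is \emph{admissible} if $\tau(N,s_N)$ is bounded below.
\end{definition}

In the free theory, where $V(t)=-\mu^2t$, one has $\chi=(2e_1+\mu^2)^{-2}$. We therefore call $\chi^{-1/4}$ the \emph{effective mass}. The number $\tau$ locates the upper edge of the spectrum of $MM^\dagger$ relative to the potential. Fixing it will be our renormalization condition.

\section{Interlacing Patterns and Determinants}

The matrices $T=s-MM^\dagger$ and $\tilde T=s-M^\dagger M$ have the same eigenvalues $t_1<\dots<t_N<s$, and $\tau=\E t_1$. Let $T^{(k)}$ be $T$ with its first $k$ rows and columns deleted. Its eigenvalues interlace with the preceding ones:
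\[
t_i^{(k-1)}\le t_i^{(k)}\le t_{i+1}^{(k-1)} .
\]
A tilde denotes the corresponding object for $\tilde T$. The \emph{pattern} is the family of all $t_i^{(k)}$ and $\tilde t_i^{(k)}$. Put
\[
X_k(h)=\Tr h(T^{(k-1)})-\Tr h(T^{(k)}),\qquad \xi_k(t)=X_k(1_{<t})\in\{0,1\}.
\]
Interlacing shows that $X_k(h)\ge0$ if $h$ is nonnegative and nonincreasing. It also gives
\begin{equation}\label{inter}
|X_k(h)|\le\sup|h|+\int|h'|,\qquad X_k(h)=\int h'\,(1-\xi_k),
\end{equation}
where the second formula requires $h$ to vanish near $-\infty$. We have $T_{kk}=X_k(\mathrm{id})$ and, by Cramer's rule,
\begin{equation}\label{cramer}
d_k(y):=\big[(T^{(k-1)}-y)^{-1}\big]_{kk}=\exp\big(-X_k(\log(\cdot-y))\big).
\end{equation}
The rows may be deleted in any other order, with the $e_a$ permuted accordingly. We write $X^a,d^a$ for $X_1,d_1$ when row $a$ is deleted first.

Let $u^{(k)}_j=(u^{(k)}_{j,a})_{a>k}$ be the unit eigenvectors of $T^{(k)}$ with positive first component, and put $u_j=u_j^{(0)}$. Let $\beta_j^{(k)}$ be the coordinates of the column $(T_{ak})_{a>k}$ in the basis $(u_j^{(k)})_j$. The singular value decomposition reads
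\begin{equation}\label{svd}
M_{ab}=\sum_ic_i,\qquad c_i=\omega_i\sqrt{s-t_i}\;u_{i,a}\,\overline{\tilde u_{i,b}},\qquad|\omega_i|=1 .
\end{equation}

\begin{definition}
Let $w=e^{-V}$, $\cH=L^2(\mathbb R,w\,dt)$ and $\ve_z(t)=e^{zt}$. Let $\cE_N$ be the space of solutions of $\prod_{a\le N}(\partial-e_a)f=0$. For $s\le\infty$, let $P_{N,s}$ be the orthogonal projection of $\cH$ onto $\cK_{N,s}=1_{<s}\cE_N$.
\end{definition}

\begin{proposition}\label{P1}
\emph{(i)} On the set of interlacing families with $t_N<s$, the pattern has density proportional to
\begin{equation}\label{dens}
\prod_iw(t_i)\ \exp\sum_ke_k\big(X_k(\mathrm{id})+\tilde X_k(\mathrm{id})\big).
\end{equation}
\emph{(ii)} The $t_i$ form the determinantal process with projection $P_{N,s}$.

\noindent\emph{(iii)} The $\omega_i$ and the phases of all $\beta_j^{(k)},\tilde\beta_j^{(k)}$ are independent and uniform. They are independent of the pattern.
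\end{proposition}

\begin{proof}
Under Lebesgue measure, the left and right singular frames are independent Haar unitaries, and the $t_i$ have the squared Vandermonde determinant as weight. The spectra of the minors of a Haar conjugate of a fixed matrix are uniform on the interlacing polytope, whose volume is proportional to the Vandermonde determinant \cite{Bar}. This gives (i).

The action depends only on the pattern, so it suffices to prove (iii) for Haar frames. Their columns can be multiplied by arbitrary phases, which settles the $\omega_i$. Given $T^{(k)}$, the law of $T$ is invariant under the unitaries of the last $N-k$ coordinates that commute with $T^{(k)}$. These preserve the pattern and rotate the $\beta_j^{(k)}$ independently. This proves (iii).

For (ii) we use the following identity. If $(\partial-H')F_a=f_a$ for $a<n$, and $t'$ ranges over the $(n-1)$-tuples interlacing $t_1<\dots<t_n$, then
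\begin{equation}\label{step}
\int e^{\sum_iH(t_i)-\sum_jH(t_j')}\det[f_a(t_j')]\,dt'=\det\big[e^{H(t_i)},F_1(t_i),\dots,F_{n-1}(t_i)\big].
\end{equation}
To check it, divide row $i$ on the right by $e^{H(t_i)}$ and subtract consecutive rows. Iterating with $H(t)=e_kt$ shows that the $t_i$ have density proportional to $\det[f_a(t_i)]^2\prod_i w(t_i)$, for a real basis $(f_a)$ of $\cE_N$. This is (ii).
\end{proof}

Write $P=P_{N,s}$. By (ii), the number of $t_i<L$ is a sum of independent Bernoulli variables whose parameters are the eigenvalues of $P1_{<L}P$ \cite{HKPV}. In particular
\begin{equation}\label{gap}
\PP(t_1>L)=\det(1-P1_{<L}P)\le\frac{\|1_{>L}f\|^2}{\|f\|^2}\qquad(0\ne f\in\cK_{N,s}).
\end{equation}
Taking $f=1_{<s}\ve_{e_1}$ gives, uniformly in $N$ and $s$,
\begin{equation}\label{right}
\PP(t_1>L)\le Ce^{-cL^p}\qquad(L\ge0).
\end{equation}

For a bounded function $v$, define a right inverse of $\partial-v$ by
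\[
(I_vf)(t)=\int_{t_0}^t\exp\Big(\int_{t'}^tv\Big)f(t')\,dt' .
\]
The base point $t_0$ is $0$ unless stated otherwise. Note that $I_v-I_{v_1}=I_v(v-v_1)I_{v_1}$.

\begin{lemma}\label{L1}
The operator $I_v$ is compact on $\cH$. For every multiplier $\psi$,
\begin{equation}\label{HS}
\|I_v\psi\|_\HS^2\le C\int|\psi(t)|^2\langle t\rangle^{1-p}dt,
\end{equation}
where $C$ depends on $t_0$ and $\sup|v|$. If $Y$ is large, $\psi$ is supported in $[Y,\infty)$, and $\Re v\le V'/4$ there, then $C$ is independent of $v$ and $Y$.
\end{lemma}

\begin{proof}
Transported to $L^2(dt)$, $I_v$ has kernel $\pm\exp(-\int_{t'}^t(V'/2-v))$ for $t'$ between $t_0$ and $t$. The integral of its squared modulus over $t$ is at most $C\langle t'\rangle^{1-p}$. This gives both forms of \eqref{HS}. The part of the kernel with $|t'|>L$ is bounded by $e^{-c_L|t-t'|}$ with $c_L\to\infty$. Hence $I_v$ is a norm limit of Hilbert--Schmidt operators.
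\end{proof}

\begin{proposition}\label{P2}
Let $h_k,\tilde h_k$, for $k\le m\le N$, be smooth complex functions with bounded derivatives, vanishing at $t_0$. If $m=1$ they need only be Lipschitz. Put $v_k=e_k+h_k'$ and
\begin{equation}\label{S}
\cS=1+\sum_{k=1}^mI_{v_1}\cdots I_{v_k}\,h_k'\,(\partial-e_{k-1})\cdots(\partial-e_1).
\end{equation}
If $(f_a)$ is a real basis of $\cE_N$, orthonormal for $1_{<s}w\,dt$, then
\begin{equation}\label{det}
\E\exp\sum_{k\le m}\big(X_k(h_k)+\tilde X_k(\tilde h_k)\big)=\det\Big[\int_{-\infty}^s(\cS f_a)(\tilde\cS f_b)\,w\,dt\Big].
\end{equation}
\end{proposition}

\begin{proof}
By continuity we may assume the $e_a$ distinct. For $f\in\cE_N$ put $f^{[k]}=(\partial-e_k)\cdots(\partial-e_1)f$. Starting from $F^{[m]}=f^{[m]}$, solve successively
\[
(\partial-v_k)F^{[k-1]}=F^{[k]},\qquad F^{[k-1]}(t_0)=f^{[k-1]}(t_0).
\]
The differences $\delta_k=F^{[k]}-f^{[k]}$ satisfy $\delta_{k-1}=I_{v_k}(\delta_k+h_k'f^{[k-1]})$. Hence $F^{[0]}=\cS f$. For $f=\ve_{e_k}$, the function $F^{[k-1]}$ is $e^{e_kt+h_k}$ times a constant independent of the $h$'s. So \eqref{step}, with $H=e_kt+h_k$ at step $k$, shows that inserting $\exp\sum X_k(h_k)$ replaces $\det[f_a(t_i)]$ by $\det[\cS f_a(t_i)]$. The same holds for $\tilde T$. Andr\'eief's identity gives \eqref{det}.
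\end{proof}

For $s>t_0$ and $m=1$ we obtain
\begin{equation}\label{one}
\E e^{X_1(h)}=\det(1+PI_{e_1+h'}h'P),\qquad \E X_1(h)=\Tr PI_{e_1}h'P .
\end{equation}
Next take $h_1=xt$, $\tilde h_1=yt$, and apply $\partial_x\partial_y$ at $0$ to the logarithm of \eqref{det}. This gives
\begin{equation}\label{chi}
\chi(N,s)=\big\|(1_{<s}-P)I_{e_1}P\big\|^2 .
\end{equation}
The computation yields the Hilbert--Schmidt norm, but the operator has rank at most one. Changing the base point adds a multiple of $\ve_{e_1}$, which $1_{<s}-P$ annihilates, so \eqref{chi} holds for all $s$.

\section{Results}

Put
\begin{equation}\label{crit}
D_c=\frac{2p}{p-1},\qquad\lambda_c=2\,(\pi\kappa\rho)^{1-p}\,\sin^p\frac{\pi}{2p}.
\end{equation}
Convergence of $\Phi$ means convergence in law of every finite family of entries.

\begin{theorem}[Ultraviolet limit and critical coupling]\label{main}
Assume \eqref{H1} and \eqref{H2}.

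\smallskip\noindent{\bf A.} Suppose that $D<D_c$, or that $D=D_c$ and $\lambda<\lambda_c$. There is $\tau_*\in\mathbb R$ such that, for every $\tau<\tau_*$ and every $N$, the equation $\tau(N,s_N)=\tau$ has a solution. In particular admissible sequences exist.

\smallskip\noindent{\bf B.} Suppose that $D>D_c$, or that $D=D_c$ and $\lambda>\lambda_c$. Then, as $N\to\infty$,
\[
\sup_s\chi(N,s)\to0,\qquad\sup_s\tau(N,s)\to-\infty .
\]

\noindent{\bf C.} Let $(s_N)$ be admissible. Then $\liminf\chi(N,s_N)>0$. There is a constant $C$ such that, for all large $N$, all $a,b\le N$, all $q\ge1$ and all $N\times N$ sources,
\begin{gather}
\|\Phi_{ab}\|_q\le C\Big(q^{\frac1{2p}}+(e_a+e_b)^{\frac1{2p-2}}\Big),\label{mom}\\
0\le\log Z(N,s_N,J)\le C\Big(1+|J|_*^{\frac{2p}{2p-1}}\Big).\label{free}
\end{gather}
Every subsequence has a further subsequence along which $\Phi$, $Z$ and all cumulants converge. In every such limit, each entry $\Phi_{ab}$ has positive variance and is not Gaussian.

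\smallskip\noindent{\bf D.} If $p>2$ and $\tau(N,s_N)\to\tau\in\mathbb R$, then the whole sequence converges, and its limit depends only on $(e_a)$, $V$ and $\tau$. For any $p>1$, under the hypothesis of A, every sequence $(s_N)$ that grows fast enough is admissible, and the whole sequence converges.
\end{theorem}

For the octic interaction in its just renormalizable dimension $8/3$, with density of states $e^{1/3}de$, formula \eqref{crit} gives $\lambda_c=(3-2\sqrt2)/(4\pi^3)$. For $p=2$ on four-dimensional Moyal space it gives $1/\pi$. Since $D_c\to\infty$ as $p\to1$, every dimension falls under A for a suitable potential.

\section{Proof of Theorem \ref{main}}

\subsection{Strategy}

Parts A and B follow from deciding whether the exponentials are complete in $\cH$. For part C we proceed in three stages:
\begin{itemize}
\item admissibility makes the projections $P_{N,s_N}$ strongly precompact;
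\item a Schwinger--Dyson identity bounds the field and the tail of \eqref{svd};
\item convergence of the projections implies convergence of the field.
\end{itemize}
For part D we show that any two limit projections are comparable.

\subsection{Proof of parts A and B}

\begin{lemma}\label{L2}
In case B, $\bigcup_N\cE_N$ is dense in $\cH$. In case A, there is $C$ such that $|f(t)|\le C\|f\|$ for all $t\le0$ and all $f\in\bigcup_N\cE_N$.
\end{lemma}

\begin{proof}
Write $z=x+iy=re^{i\theta}$. We have
\[
\sup_t\Big(xt-\frac{\lambda|t|^p}{2p}\Big)=\gamma|x|^\rho,\qquad\gamma=\frac{(2/\lambda)^{\rho-1}}\rho .
\]
Put $\alpha=\pi/(2\rho)$, $\gamma_1=\gamma\cos^{\rho-1}\alpha\sin\alpha$ and $\gamma_2=\gamma\cos^\rho\alpha$. Let
\[
\kappa_0=\lim_{r\to\infty} r^{-\rho}\#\{a:e_a\le r\}\in[0,\infty].
\]
Since $\cos\alpha=\sin(\pi/2p)$, case A is $\pi\kappa_0<\gamma_2$ and case B is $\pi\kappa_0>\gamma_2$.

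\emph{Case B.} Suppose that $\varphi\ne0$ is orthogonal to every $\cE_N$. Then $F(z)=\langle\ve_z,\varphi\rangle$ is a nonzero entire function that vanishes at the $e_a$, with multiplicities. It satisfies $\log|F|\le\gamma|x|^\rho+o(r^\rho)$. Theorem \ref{app}(i), applied to $F(z^{1/\rho})$, gives $\pi\kappa_0\le\gamma_2$, a contradiction.

\emph{Case A.} We interpolate $e^{tz}$ at the $e_a$ by an entire function of controlled growth. Define
\[
U_0=\begin{cases}r^\rho(\gamma_1\cos\rho\theta+\gamma_2\sin\rho|\theta|),&|\theta|\le\alpha,\\ \gamma|x|^\rho,&|\theta|\ge\alpha.\end{cases}
\]
This function is $C^1$ across $\theta=\pm\alpha$ and is subharmonic. Its Laplacian contains the measure $2\gamma_2\,d(r^\rho)$ on the positive axis. On $[0,\alpha]$, the difference $g(\theta)=\gamma\cos^\rho\theta-U_0(e^{i\theta})$ satisfies $g''+\rho^2g\ge0$ and $g(\alpha)=g'(\alpha)=0$. Since $\alpha<\pi/\rho$, this gives $g\ge0$. Hence $U_0\le\gamma|x|^\rho$ everywhere.

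There is also a continuous subharmonic $U_1$, homogeneous of degree $\rho$ and even in $x$ and $y$, which is negative at $\pm i$. In the first quadrant take $U_1=r^\rho\cos\rho\theta$ if $\rho<2$, and $U_1=-r^\rho\cos\min\{\pi,\rho(\pi/2-\theta)\}$ if $\rho\ge2$. For $0<\eta'\ll\eta\ll1$, put $U=(1-\eta)U_0+\eta'U_1$. Then, for some $\epsilon>0$,
\[
U\le\gamma|x|^\rho-4\epsilon r^\rho,\qquad U\ge0\ \text{ for }|\theta|\le\alpha,
\]
and $\Delta U\ge2\pi\kappa_0\,d(r^\rho)$ on the positive axis.

Choose a smooth $0\le\Xi\le1$ supported in $\{|\theta|\le\alpha,\ r\ge e_1/4\}$. For $r\ge e_1/2$, let it depend only on $\theta$ and equal $1$ when $|\theta|\le\alpha/2$. Put
\begin{gather*}
\Omega=\log\Big|\prod_a\big(1-(z/e_a)^{2\rho}\big)\Big|-\pi\kappa_0|\Im z^\rho|,\\
\Psi=U+\Xi\Omega+\epsilon r^\rho+C\log(1+r^2).
\end{gather*}
By Theorem \ref{app}(ii), $\Omega\le o(r^\rho)$. Near the support of $\nabla\Xi$, for large $r$, the function $\Omega$ is harmonic and $o(r^\rho)$. The terms of $\Delta(\Xi\Omega)$ containing derivatives of $\Xi$ are therefore locally bounded and $o(r^{\rho-2})$. For $C$ large we obtain $\Delta\Psi\ge2\pi\sum_a\delta_{e_a}$.

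Let $t\le0$, so that $|e^{tz}|\le1$ on the support of $\Xi$. Theorem \ref{app}(iii) gives a solution of $\bar\partial W=e^{tz}\bar\partial\Xi$ with
\[
\int|W|^2e^{-2\Psi}(1+r^2)^{-2}\le C,
\]
uniformly in $t$. The poles of $e^{-2\Psi}$ force $W$ to vanish at the $e_a$, with multiplicities. Thus $F_t=\Xi e^{tz}-W$ is entire and interpolates $e^{tz}$ at the $e_a$. The mean value inequality gives $|F_t|\le C\exp(\gamma|x|^\rho-\epsilon r^\rho)$.

Fourier inversion on vertical lines now gives $F_t(z)=\int e^{zt'}G_t(t')\,dt'$. Optimizing over the line, we find
\[
|G_t(t')|\le C\exp\big(-(1+\epsilon')\lambda|t'|^p/2p\big)
\]
for some $\epsilon'>0$. So $\int|G_t|^2e^V\le C$. By interpolation, $f(t)=\int fG_t$ for every $f\in\cE_N$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Consider case A. The function $\tau(N,s)$ is continuous in $s$ and smaller than $s$. As $s\to\infty$ it tends to $\tau(N,\infty)$, the mean of the first point of the process $P_{N,\infty}$. By \eqref{gap}, $\tau(N,\infty)$ is nonincreasing in $N$. Lemma \ref{L2} bounds the density of this process by $C^2w$ on $t\le0$, so $\tau(N,\infty)$ has a finite limit $\tau_*$. The intermediate value theorem proves A.

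Consider case B. The range of the projection $Q=1_{<s}-P_{N,s}$ is orthogonal to $\cE_N$. Hence $Q\le1-P_{N,\infty}$, and the right side tends strongly to zero. Since $I_{e_1}$ is compact, \eqref{chi} gives $\sup_s\chi\to0$. Fix $L$ and a unit vector $\varphi$ supported below $L$. For $s>L$, use $f=\varphi-Q\varphi$ in \eqref{gap}. This shows that $\sup_s\PP(t_1>L)\to0$. Together with \eqref{right}, it proves B.

\subsection{Proof of part C: the projections}

From now on $(s_N)$ is admissible. We write $s,P_N,\cK_N$ for $s_N,P_{N,s_N},\cK_{N,s_N}$. Constants do not depend on $N$. On $\cK_N$, derivatives are taken in $(-\infty,s)$.

\begin{lemma}\label{L3}
There are constants $L_0,C_0,C,c$ with the following properties.
\begin{enumerate}
\item[(a)] $\|1_{<L_0}f\|^2\le\frac12\|f\|^2$ for $f\in\cK_N$.
\item[(b)] For $\theta\ge0$, the map $S_\theta f=1_{<s}f(\cdot-\theta)$ has norm at most $Ce^{C\theta}$ on $\cK_N$.
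\item[(c)] $\PP(|t_1|>L)\le Ce^{-cL^p}$ for $L\ge0$.
\item[(d)] The inverse $R_N(z)$ of $\partial-z$ on $\cK_N$ has norm at most $(|\Re z|-C_0)^{-1}$ when $\Re z<-C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Admissibility, \eqref{right} and Markov's inequality give $L_0$ with $\PP(t_1>L_0)\ge1/2$. By \eqref{gap}, $P_N1_{<L_0}P_N$ has norm at most $1/2$ and trace at most $\log2$. This proves (a).

The space $\cK_N$ is invariant under $S_\theta$. For $t\ge L_0$ and $\theta\le1$ we have $w(t)\le Cw(t-\theta)$. Hence (a) gives
\[
\|S_\theta f\|^2\le2\|1_{>L_0}S_\theta f\|^2\le C\|f\|^2 .
\]
Iteration proves (b).

Let $K=\sum_a f_a^2$, for a real orthonormal basis of $\cK_N$. The trace bound and (b) give $\|1_{<L_0}S_\theta P_N\|_\HS\le Ce^{C\theta}$. Therefore
\[
\int_{L_0-1-\theta}^{L_0-\theta}K\,dt\le Ce^{C\theta}.
\]
The density of the points $t_i$ is $Kw$, so this and \eqref{right} prove (c). We also get $\int_{-\infty}^{L_0}|V'|Kw\le C$. Since $|f|^2\le K\|f\|^2$ and $V'$ is bounded below on $[L_0,\infty)$,
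\[
2\Re\langle f',f\rangle=|f(s)|^2w(s)+\int V'|f|^2w\ge-2C_0\|f\|^2 .
\]
This proves (d).
\end{proof}

\begin{lemma}\label{L4}
We have $s_N\to\infty$, and $\sup_N\|1_{<L}P_N\|_\HS<\infty$ for every $L$. Each coordinate of the pattern is tight. Under every limit law, almost surely, $t_i\to\infty$ and all interlacing inequalities are strict.
\end{lemma}

\begin{proof}
Fix $m<N$ and consider the event $\{-L\le t_1,\ t_1^{(m)}\le L\}$. The gaps $g_k=t_1^{(k)}-t_1^{(k-1)}$, $k\le m$, have sum at most $2L$. Multiply each $g_k$ by $1+e_1/e_k$, by lowering $t_1^{(0)},\dots,t_1^{(m-1)}$ and fixing all other coordinates. This map is injective and preserves interlacing.

The logarithm of \eqref{dens} depends on the moved coordinates through
\[
-\sum_{k\le m}e_kg_k+e_1t_1-V(t_1).
\]
The sum changes by at most $2Le_1$, and $t_1$ stays in $[-3L,L]$. The image of the event has probability at most one, so the event itself has probability at most
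\[
C_L\prod_{k\le m}(1+e_1/e_k)^{-1}.
\]
This tends to zero as $m\to\infty$, because $D\ge2$. Since $t_{m+1}\ge t_1^{(m)}$, Lemma \ref{L3}(c) yields $\sup_{N>m}\PP(t_{m+1}\le L)\to0$.

It follows that $s_N\to\infty$, that $t_i\to\infty$ in every limit, and that the number of points below $L$ is tight. The variance of this number is at most its mean, so the mean $\|1_{<L}P_N\|_\HS^2$ is bounded.

As $1_{<s}\cE_i\subset\cK_N$, the operator $P_N1_{<L}P_N$ has $i$ eigenvalues close to $1$ when $L$ is large. So $t_i$ is tight, and so is $t_i^{(k)}\in[t_i,t_{i+k}]$.

Finally let $x\le x'$ be one of the interlacing inequalities. Lower by $\delta\in[0,1]$ the coordinate $x$ and the finitely many coordinates that interlacing forces to lie below it. This preserves interlacing. When the moved coordinates lie in $[-L,L]$, it changes \eqref{dens} by a bounded factor. The images of $\{x'-x<\epsilon\}$ for $\delta=\epsilon,2\epsilon,\dots$ are disjoint. Hence this event has probability $O(\epsilon)$ when the moved coordinates are in $[-L,L]$, uniformly in $N$. Strictness follows from tightness.
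\end{proof}

\begin{lemma}\label{L5}
Every subsequence has a further subsequence along which $P_N$ converges strongly to a projection $P$. On its range $\cK$ there is a meromorphic family $R(z)$ with $(\partial-z)R(z)f=f$, which obeys the bound of Lemma \ref{L3}(d). Its poles are at the $e_a$, and its principal parts take values in $\bigcup_n\cE_n\subset\cK$. Along this subsequence, $\chi(N,s_N)$ has a positive limit.
\end{lemma}

\begin{proof}
For $f\in\cK_N$ we have
\begin{equation}\label{RI}
R_N(z)f=1_{<s}\big(I_zf+c_N(f)\ve_z\big).
\end{equation}
For fixed $z<-C_0$, Lemma \ref{L3}(d) shows that $|c_N(f)|\le C\|f\|$. Since $I_z$ is compact, $R_N(z)$ maps bounded sequences to precompact ones.

Let $\varphi\in C_c^\infty$, $f=P_N\varphi$ and $g=xR_N(-x)f$, with $x$ and $N$ large. Then $f-g=\partial R_N(-x)f$ belongs to $\cK_N$. Integration by parts gives
\[
\langle f-g,f\rangle=\langle f-g,\varphi\rangle=\langle R_N(-x)f,V'\varphi-\varphi'\rangle=O(1/x).
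\]
Also $\|g\|\le(1+O(1/x))\|f\|$. Therefore
\[
\|f-g\|^2=\|g\|^2-\|f\|^2+2\Re\langle f-g,f\rangle=O(1/x),
\]
uniformly in $N$. So $(P_N\varphi)$ is precompact, and a diagonal argument gives $P$. Since $s_N\to\infty$, $\cK$ contains every $\cE_n$.

By Lemma \ref{L3}(a), $\ve_{z_0}\notin\cK$ for some real $z_0<-C_0$. Pairing \eqref{RI} at $z=z_0$ with $(1-P_N)\ve_{z_0}$ determines $c_N$. It shows that $R_N(z_0)P_N$ converges in norm to a compact operator $A$. Under norm convergence, nonzero eigenvalues and their Riesz projections converge. Thus the nonzero eigenvalues of $A$ are the $(e_a-z_0)^{-1}$, with the same multiplicities as the $e_a$, and their generalized eigenvectors lie in $\bigcup\cE_n$. The family
\[
R(z)=A\big(1-(z-z_0)A\big)^{-1}=\lim R_N(z)P_N
\]
has the stated properties.

By \eqref{chi}, $\chi\to\|(1-P)I_{e_1}P\|^2$. Let $l$ be the multiplicity of $e_1$. If this limit vanished, $\cK$ would contain $I_{e_1}(t^{l-1}\ve_{e_1})=t^l\ve_{e_1}/l$. Since $\ve_{z_0}\notin\cK$, the operator $A$ would invert $\partial-z_0$ on the span of the $t^j\ve_{e_1}$, $j\le l$. Its eigenvalue $(e_1-z_0)^{-1}$ would then have multiplicity greater than $l$, which is false.
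\end{proof}

In particular $\liminf\chi(N,s_N)>0$.

\subsection{Proof of part C: the bounds}

Put $m_N(h)=\E X_1(h)$. Fix a smooth $h_*$ equal to $0$ for $t\le1$ and to $\log t$ for $t\ge2$, and put
\[
\zeta_N=e^{-m_N(h_*)} .
\]
The entries of $M$ will turn out to be of size $\sqrt s\,\zeta_N$. For $Y\ge1$, let $g_Y(t)=\log\max(1,t/Y)$.

\emph{Step 1: the means.} We claim that
\begin{equation}\label{half}
e^{-m_N(g_Y)}\le C\,Y^{1/2}\zeta_N .
\end{equation}
Let $G(t)=V(t)/2-e_1t$, and choose $L_1\ge2$ with $2G'\ge1$ on $[L_1,\infty)$. By \eqref{inter} we may assume $Y\ge L_1$. Let $\psi$ equal $0$ below $L_1$, $1/t$ on $[L_1,Y]$, and $e^{Y-t}/Y$ above $Y$. By \eqref{inter} and \eqref{one},
\[
m_N(h_*)-m_N(g_Y)\le C+\Tr P_NI_{e_1}\psi P_N .
\]
On $L^2(dt)$, the symmetric part of $I_{e_1}\psi$ has kernel
\[
\tfrac12e^{-G(t)-G(t')}\,(\psi e^{2G})(\min(t,t')).
\]
Since $\psi e^{2G}$ is nonnegative and nondecreasing, this is a positive operator, of trace $\frac12\int\psi\le\frac12(\log Y+1)$. This proves \eqref{half}. As $m_N(g_s)=0$, the choice $Y=s$ gives $s\zeta_N^2\ge c$.

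\emph{Step 2: exponential moments.} Fix $a,b$ and an integer $k\ge1$. With a large constant $C_1$, put
\[
Y=C_1\big(k^{1/p}+(e_a+e_b)^{1/(p-1)}\big),\qquad q=4k,\qquad v=e_a-qg_Y' .
\]
Formula \eqref{one} for row $a$ reads $\E e^{-qX^a(g_Y)}=\det(1-qP_NI_vg_Y'P_N)$. The last assertion of Lemma \ref{L1} gives
\[
\|qI_vg_Y'\|_\HS^2\le Cq^2Y^{-p}\le Cq .
\]
We have $|v-e_1|\le CY^{p-1}$, and on $[Y,\infty)$ we have $t^{1/2}I_{e_1}=I_{e_1+1/(2t)}t^{1/2}$. So the trace norm of $(I_v-I_{e_1})g_Y'$ is at most
\[
\|I_v(v-e_1)t^{-1/2}1_{>Y}\|_\HS\ \|t^{1/2}I_{e_1}g_Y'\|_\HS\le CY^{p-1}Y^{\frac{1-p}2}Y^{\frac{1-p}2}=C .
\]
Now use $|\det(1+B)|\le\exp(\Re\Tr B+\frac12\|B\|_\HS^2)$ \cite{Simon} and \eqref{half}. We obtain
\begin{equation}\label{expm}
\|e^{-X^a(g_Y)}\|_{4k}\le Ce^{-m_N(g_Y)}\le CY^{1/2}\zeta_N .
\end{equation}
The same bound holds for $\tilde X^b$.

\emph{Step 3: the terms with $t_i<Y$.} Put $\Theta=1+|t_1|/Y$. The function $\log|t-iY|$ is the sum of $\log Y+g_Y(t)+g_Y(-t)$ and a function whose supremum and variation are bounded independently of $Y$. The term $g_Y(-t)$ is nonnegative and nonincreasing. Hence \eqref{inter} and \eqref{cramer} give
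\[
\sum_{t_i<Y}|u_{i,a}|^2\le2\Theta^2Y\,\Im d^a(iY)\le C\Theta^2e^{-X^a(g_Y)} .
\]
Suppose $Y\le s$. Then $s-t_i\le s\Theta$ for all $i$. Lemma \ref{L3}(c) gives $\|\Theta^{p+2}\|_{4k}\le C$. The Cauchy--Schwarz and H\"older inequalities, with \eqref{expm}, yield
\begin{equation}\label{IR}
\Big\|\Theta^{p-1}\sum_{t_i<Y}|c_i|\Big\|_{2k}\le C\sqrt{sY}\,\zeta_N .
\end{equation}

\emph{Step 4: the Schwinger--Dyson identity.} Define
\[
\nu_k=\E\sum_i|M_{ab}|^{2k-2}M_{ab}\,\bar c_i\ \delta_{t_i}.
\]
After expansion of \eqref{svd}, each monomial has a nonnegative average over the $\omega_i$. So $\nu_k$ is a positive measure, of total mass $\E|M_{ab}|^{2k}$. We have $\partial S/\partial M_{ab}=\sum_i(e_a+e_b-V'(t_i))\bar c_i$. Integration by parts therefore gives
\[
\int\big(e_a+e_b-V'(t)\big)\,d\nu_k=k\,\E|M_{ab}|^{2k-2}\ge0 .
\]
The integrand is at most $-ct^{p-1}$ for $t\ge Y$, and at most $C(Y+|t|)^{p-1}$ for $t<Y$. Consequently, if $Y\le s$,
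\begin{equation}\label{SD}
\int\Big(1+\frac{|t|}Y\Big)^{p-1}d\nu_k\le C\int_{t<Y}\Big(1+\frac{|t|}Y\Big)^{p-1}d\nu_k\le C\|M_{ab}\|_{2k}^{2k-1}\sqrt{sY}\,\zeta_N ,
\end{equation}
where the last step uses \eqref{IR}. It follows that
\begin{equation}\label{Mb}
\|M_{ab}\|_{2k}\le C\sqrt{sY}\,\zeta_N .
\end{equation}
This also holds for $Y>s$, since $|M_{ab}|^2\le s+|t_1|$ and $s\zeta_N^2\ge c$. Finally, \eqref{SD} with $k=1$ gives, for fixed $a,b$ and large $N$,
\begin{equation}\label{tail}
\E\Big|\sum_{t_i>L}c_i\Big|^2=\nu_1\big((L,\infty)\big)\le C_{ab}\,L^{1-p}\,s\zeta_N^2\qquad(L\ge1).
\end{equation}

\subsection{Proof of part C: the convergence}\label{conv}

We work along a subsequence with $P_N\to P$ strongly. Every limit constructed below depends on the subsequence only through $P$.

Fix $\sigma\in(0,1)$ with $\sigma>2-p$. Let $\cT$ be the class of smooth functions that vanish near $-\infty$ and for which the seminorms $\sup\langle t\rangle^\sigma|h^{(l)}(t)|$, $l\ge1$, are finite.

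\begin{lemma}\label{L6}
The variables $X_k(h)-m_N(h)$ and $\tilde X_k(h)-m_N(h)$, for $k\ge1$ and real $h\in\cT$, converge jointly in law. If $h$ vanishes on a fixed left half-line and its seminorms tend to zero, then $X_k(h)-m_N(h)\to0$ in probability, uniformly for large $N$. Both assertions hold for any fixed order of deletion of the rows.
\end{lemma}

\begin{proof}
Place $t_0$ to the left of the supports. By \eqref{HS}, $I_v\langle t\rangle^{-\sigma/2}$ is Hilbert--Schmidt. Moving a power of $\langle t\rangle$ through $I_v$ only changes $v$ by a bounded function. Hence a product of bounded multipliers and at least two operators $I_v$ is trace class, provided that it ends on the right with a multiplier of size $O(\langle t\rangle^{-\sigma})$.

For $\psi$ vanishing near $t_0$, integration by parts gives
\[
I_v\,\psi\,(\partial-e)=\psi+I_v\big((v-e)\psi-\psi'\big).
\]
Apply this $k-1$ times to the $k$th term of \eqref{S}. The result is $I_{v_1}h_k'$ plus products of the type just described. The difference $(I_{v_1}-I_{e_1})h_k'$ is also of that type. Thus
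\[
\cS=1+I_{e_1}\sum_kh_k'+\mathcal R,
\]
where $\mathcal R$ is a trace class Volterra operator independent of $N$. Its trace norm tends to zero with the seminorms of the $h_k$.

The right side of \eqref{det} is $\det(1+P_NB_NP_N)$, where
\[
B_N=(\cS-1)+(\tilde\cS-1)^{\mathsf T}+(\tilde\cS-1)^{\mathsf T}1_{<s}(\cS-1)
\]
and $\mathsf T$ is the transpose. Write $\det(1+B)=\det_2(1+B)e^{\Tr B}$. By \eqref{one}, the terms $I_{e_1}h_k'$ and $(I_{e_1}\tilde h_k')^{\mathsf T}$ contribute exactly $\sum_km_N(h_k+\tilde h_k)$ to the trace. The other terms converge in trace norm. Moreover $P_NB_NP_N$ converges in Hilbert--Schmidt norm, for which $\det_2$ is continuous \cite{Simon}.

With imaginary test functions, this shows that the characteristic functions of the centered variables converge. They tend to $1$, uniformly in $N$, as the seminorms tend to zero. L\'evy's theorem gives both assertions.
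\end{proof}

\emph{The pattern.} Suppose that $h\in\cT$ and $h'$ is supported in $[t_0,L]$. Then
\[
m_N(h)=\Tr\big(P_NI_{e_1}1_{[t_0,L]}\cdot h'P_N\big).
\]
The first factor converges in Hilbert--Schmidt norm. The second converges weakly in that space, by Lemma \ref{L4}. So $m_N(h)$ converges, and the uncentered variables $X_k(h)$ converge in law. By \eqref{inter} they determine the functions $\xi_k$, and these determine a strictly interlacing family. Lemmas \ref{L4} and \ref{L6} thus show that the pattern converges in law, jointly with the centered $X_k(h_*)$ and $\tilde X_k(h_*)$.

By Skorokhod's theorem we may assume that this convergence is almost sure. By Proposition \ref{P1}(iii), we may use the same independent phases for all $N$.

\emph{The moduli.} By \eqref{cramer},
\[
d_k(y)/\zeta_N=e^{m_N(h_*)-X_k(h_*)}\exp X_k\big(h_*-\log(\cdot-y)\big).
\]
For bounded $y$, the function $h_*(t)-\log(t-y)$ has size and variation $O(1/L)$ on $t>L$. By interlacing, the points above $L$ contribute a factor $1+O(1/L)$. Therefore $d_k/\zeta_N$ converges to a meromorphic function with simple poles at the limits of the $t_i^{(k-1)}$ and simple zeros at the limits of the $t_j^{(k)}$. Now
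\[
d_k(y)=\sum_i\frac{(u^{(k-1)}_{i,k})^2}{t_i^{(k-1)}-y},\qquad
\frac1{d_k(y)}=T_{kk}-y-\sum_j\frac{|\beta_j^{(k)}|^2}{t_j^{(k)}-y}.
\]
Taking residues shows that $\zeta_N^{-1/2}u^{(k-1)}_{i,k}$ and $\zeta_N^{1/2}\beta_j^{(k)}$ converge to nonzero limits.

\emph{The eigenvectors.} Fix $a$. We show by descending induction on $k<a$ that $\zeta_N^{-1/2}u^{(k)}_{j,a}$ converges in probability for every $j$. The case $k=a-1$ has just been proved. The eigenvector equation gives
\begin{equation}\label{rec}
u^{(k-1)}_{i,a}=-u^{(k-1)}_{i,k}\,\ell\big(t_i^{(k-1)}\big),\qquad
\ell(y)=\sum_j\frac{\beta_j^{(k)}u^{(k)}_{j,a}}{t_j^{(k)}-y}.
\end{equation}
By the induction hypothesis each term of the sum converges, so only its tail needs an estimate. If $t_1>-Y$, the Schur complement formula gives
\[
\big[(T^{(k-1)}+Y)^{-1}\big]_{aa}-\big[(T^{(k)}+Y)^{-1}\big]_{aa}=d_k(-Y)\,|\ell(-Y)|^2 .
\]
Each of the three resolvent entries is of the form \eqref{cramer} for some order of deletion. On the event $t_1>-L$, we may replace $\log(t+Y)$ there by $\log Y+h(t)$, where $h$ is $\log(1+t/Y)$ cut off smoothly between $-L-1$ and $-L$. The seminorms of $h$ are $O(Y^{\sigma-1})$. By Lemma \ref{L6}, all three entries equal $Y^{-1}e^{-m_N(h)}(1+o(1))$. Since $t_1$ is tight, $\ell(-Y)\to0$ in probability as $Y\to\infty$, uniformly for large $N$.

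Condition on everything except the phases of the $\beta_j^{(k)}$. Then $\ell(-Y)$ has second moment
\[
\Sigma_Y=\sum_j\frac{|\beta_j^{(k)}u^{(k)}_{j,a}|^2}{(t_j^{(k)}+Y)^2}
\]
and fourth moment at most $2\Sigma_Y^2$. By the Paley--Zygmund inequality, $|\ell(-Y)|^2\ge\Sigma_Y/2$ with conditional probability at least $1/8$. Hence $\Sigma_Y\to0$ in the same uniform sense. For $|y|\le Y/2$, the part of $\ell(y)$ with $t_j^{(k)}>Y$ has conditional second moment at most $16\Sigma_Y$. This bounds the tail in \eqref{rec} and completes the induction.

\emph{The field.} The same argument applies to $\tilde T$. Since $s_N\to\infty$, each term $c_i/(\sqrt s\,\zeta_N)$ of \eqref{svd} converges. By \eqref{tail},
\[
\frac{M_{ab}}{\sqrt s\,\zeta_N}\longrightarrow\sum_{i\ge1}\omega_i\ \lim_N\frac{u_{i,a}\,\overline{\tilde u_{i,b}}}{\zeta_N}
\]
in probability, for all $a,b$. By \eqref{Mb}, all moments converge.

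Deleting row $a$ first shows that $|u_{1,a}|^2/\zeta_N$ has an almost surely positive limit. The same is true of $|\tilde u_{1,b}|^2/\zeta_N$. As $\E|M_{ab}|^2\ge\E|c_1|^2$, every limit entry has positive variance. This holds along every convergent subsequence, so $\|M_{11}\|_2\ge c\sqrt s\,\zeta_N$ for all large $N$.

Now \eqref{Mb} gives \eqref{mom}, and hence
\[
\|\Tr(J\Phi^\dagger+\Phi J^\dagger)\|_q\le C|J|_*\,q^{1/2p}.
\]
Summing the exponential series gives the upper bound in \eqref{free}. The lower bound is Jensen's inequality. These bounds imply the convergence of $Z$ and of all cumulants. A Gaussian variable of positive variance has $L^q$ norm of order $q^{1/2}$, which \eqref{mom} excludes because $p>1$. This proves C.

\subsection{Proof of part D}

In case A, if $s_N$ grows fast enough, then $\|P_{N,s_N}-P_{N,\infty}\|\to0$ and $\tau(N,s_N)\to\tau_*$. The increasing projections $P_{N,\infty}$ converge strongly, so Section \ref{conv} gives the last assertion of D.

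Now let $p>2$. Then $\rho<2$, and every $I_v$ is Hilbert--Schmidt.

\begin{lemma}\label{L7}
If $\cK^1,\cK^2$ are limit spaces of admissible sequences, one of them contains the other.
\end{lemma}

\begin{proof}
Suppose not. Choose unit vectors $f_1\in\cK^1$, $\varphi_1\perp\cK^2$, $f_2\in\cK^2$ and $\varphi_2\perp\cK^1$, with $\langle f_j,\varphi_j\rangle\ne0$. Let $R^j$ be given by Lemma \ref{L5}, and put
\[
F_j(z)=\langle R^j(z)f_j,\varphi_j\rangle .
\]
These functions are entire, because the $\varphi_j$ are orthogonal to the principal parts. They are bounded on a left half-plane and tend to zero as $\Re z\to-\infty$.

Since $R^1(z)f_1-I_zf_1$ is a multiple of $\ve_z$, and $R^1(z)f_1\perp\varphi_2$,
\[
F_1(z)\langle\ve_z,\varphi_2\rangle=\langle I_zf_1,\varphi_1\rangle\langle\ve_z,\varphi_2\rangle-\langle I_zf_1,\varphi_2\rangle\langle\ve_z,\varphi_1\rangle .
\]
The kernel in Lemma \ref{L1} gives $\|I_z\|\le Ce^{C|z|^\rho}$, and $\|\ve_z\|$ obeys the same bound. An entire quotient of functions of order at most $\rho$ has order at most $\rho$ \cite{Levin}. So $F_1$, and likewise $F_2$, has order less than $2$.

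Since $V''\to\infty$, the function $V$ is a bounded perturbation of a uniformly convex function. The weights $e^{2xt}w$ therefore satisfy a Poincar\'e inequality with a constant independent of $x$ \cite{BGL}. Apply it, with $x=\Re z$, to a primitive of $e^{-zt}f_j$. For $z\notin\{e_a\}$ this gives
\[
R^j(z)f_j=g_j+\alpha_j\ve_z,\qquad\|g_j\|\le C,\quad\alpha_j\in\mathbb C,
\]
with $C$ independent of $z$. Let $\delta_j$ be the distance from $\ve_z$ to $\cK^j$. Then $|\alpha_j|\delta_j\le C$, whereas
\[
|F_1|\le C+|\alpha_1|\delta_2,\qquad|F_2|\le C+|\alpha_2|\delta_1 .
\]
Whichever distance is smaller, we get $\min(|F_1|,|F_2|)\le2C$. By continuity this holds everywhere.

For large $C'$, the functions $\log^+|F_j/C'|$ have zero product and vanish on a left half-plane. Adjoin their mirror images in the boundary of that half-plane. If neither $F_j$ were constant, Theorem \ref{app}(iv), applied to these four functions, would force order at least $2$. So some $F_j$ is constant, and hence zero.

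On the other hand, $xR^j(-x)f_j=f_j-\partial R^j(-x)f_j$ is bounded in $\cH$ and tends to $f_j$ as a distribution when $x\to\infty$. It therefore converges weakly, and $xF_j(-x)\to\langle f_j,\varphi_j\rangle\ne0$. This is a contradiction.
\end{proof}

It remains to show that $\tau$ separates nested limit spaces. We first prove that the limit pattern associated with $P$ satisfies
\begin{equation}\label{gaplim}
\PP(t_1\ge L)=\det(1-P1_{<L}P).
\end{equation}
Use \eqref{one} with $t_0=L$ and $h(t)=-q\max(L-t,0)$. It gives
\begin{gather*}
\E\exp\Big(-q\int_{-\infty}^L\xi_1\Big)=\det(1+P_NB_qP_N),\\
(B_qf)(t)=-q\,1_{<L}(t)\int_t^Le^{-(e_1+q)(t'-t)}f(t')\,dt' .
\end{gather*}
The operator $B_q=1_{<L}B_q1_{<L}$ is Hilbert--Schmidt, and $1_{<L}P_N$ converges weakly in the Hilbert--Schmidt class. Thus both $\det_2$ and the trace converge, and the identity holds in the limit with $P$ in place of $P_N$. As $q\to\infty$, $B_q$ stays bounded, because $V'$ is bounded above on $t<L$, and it tends strongly to $-1_{<L}$. Hence $PB_qP\to-P1_{<L}P$ in trace norm. Strict interlacing identifies the limit of the expectation with $\PP(t_1\ge L)$. This proves \eqref{gaplim}.

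The determinant in \eqref{gaplim} is positive. Otherwise some nonzero $f\in\cK$ would be supported in $(-\infty,L]$. Lemma \ref{L3}(b) and weak limits show that $f(\cdot-\theta)\in\cK$ for $0\le\theta\le1$. These functions are linearly independent and supported in $(-\infty,L+1]$. This contradicts the compactness of $1_{<L+1}P$.

Suppose that $\cK^1\subsetneq\cK^2$. The determinant \eqref{gaplim} for $\cK^2$ is at most that for $\cK^1$, and by positivity it is strictly smaller for all large $L$. So the two limit patterns have different values of $\E t_1$. By Lemma \ref{L3}(c), these values are the limits of $\tau(N,s_N)$.

With Lemma \ref{L7}, this shows that $\tau$ determines $P$. By Section \ref{conv}, $P$ determines the limit field. This proves D and completes the proof of Theorem \ref{main}. \qed

\subsection{Conclusion}

The constant $\lambda_c$ enters the proof only in Lemma \ref{L2}. It is the coupling at which the exponentials $e^{e_at}$ become complete in $L^2(e^{-V})$. Everything else follows from admissibility, whatever the size of the coupling.

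The theorem leaves several questions open. It does not decide the case $\lambda=\lambda_c$, or uniqueness at fixed $\tau$ when $p\le2$. Hypothesis \eqref{H2} excludes polynomials of odd degree in $MM^\dagger$, such as the sextic interaction. Part B keeps $V$ fixed and proves that the mass diverges; it does not identify the limit law. We make no claim about Borel--LeRoy summability of the limit.

\section{Appendix: Four Results of Complex Analysis}

Parts (i) and (ii) below are standard consequences of Carleman's formula and of the theory of canonical products \cite{Levin}. Part (iii) is H\"ormander's estimate \cite[Theorem 4.4.2]{Hor}. Part (iv) is the subharmonic Denjoy--Carleman--Ahlfors theorem \cite{Heins}.

\begin{theorem}\label{app}
\emph{(i)} Let $F\not\equiv0$ be analytic and of exponential type on $\{\Re z\ge0,\ |z|\ge1\}$, with $\log|F(iy)|\le(B+o(1))|y|$. Then its positive zeros satisfy
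\[
\sum_{1<z_a<R}\frac1{z_a}\le\Big(\frac B\pi+o(1)\Big)\log R .
\]
\emph{(ii)} Let $z_a>0$ and $\#\{a:z_a\le R\}=\kappa_0R+o(R)$, with $0\le\kappa_0<\infty$. Then
\[
\log\Big|\prod_a(1-z^2/z_a^2)\Big|\le\pi\kappa_0|\Im z|+o(|z|).
\]
Equality holds uniformly in closed sectors that avoid the real axis.

\smallskip\noindent\emph{(iii)} Let $\Psi$ be subharmonic on $\mathbb C$ and $\int|g|^2e^{-2\Psi}<\infty$. Then $\bar\partial W=g$ has a solution with
\[
\int|W|^2e^{-2\Psi}(1+|z|^2)^{-2}\le\int|g|^2e^{-2\Psi}.
\]
\emph{(iv)} Let $U_1,\dots,U_k$, $k\ge2$, be nonconstant, nonnegative, continuous subharmonic functions on $\mathbb C$, with $U_iU_j=0$ for $i\ne j$. Then
\[
\liminf_{r\to\infty}\ r^{-k/2}\max_{|z|=r}\sum_jU_j(z)>0 .
\]
\end{theorem}

\end{document}
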